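# A synchronization criterion for the cardiac pacemaker model with delayed pulse-coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Akhmet's delayed version of Peskin's pacemaker model, under his bound on the delay. For a given delay, countably many pulse strengths are excluded. The oscillators may differ by a small explicit amount, which depends on no initial state and does not tend to zero as the ensemble grows. We prove that every motion becomes periodic in finite time, and that one explicit inequality decides synchronization. If it holds, then for almost every perturbation almost every initial state synchronizes. If it is reversed, then for every perturbation an open set of states never does. When it holds for all sizes of the ensemble, and the differences are small enough, independent uniformly distributed initial values synchronize within a time independent of the size, with probability exponentially close to one.

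## 1. Introduction

Peskin [1] conjectured that pulse-coupled leaky integrate-and-fire oscillators come to fire in unison, and that they do so even if they are not quite identical. Mirollo and Strogatz [2] proved the first conjecture for almost all initial states. Non-identical oscillators with instantaneous coupling were studied by Bottani [3], by Senn and Urbanczik [4] in the absence of leakage, and by Akhmet [5].

A delay changes the picture. Delayed excitation may prevent synchrony [6, 7] and create unstable attractors [8, 9]. Gerstner [10] showed that a model without leakage reaches a periodic regime in finite time. Nishimura and Friedman [11] obtained synchrony with a response that combines excitation and inhibition.

The closest work is Akhmet's paper [12]. In his model an oscillator near the threshold responds to a firing at once, while the others respond after a delay $\tau$. His main theorem asserts synchronization when the pulse $\epsilon$ and the differences between the oscillators are sufficiently small. The smallness is not quantified, and it depends on the initial state and on the number $n$ of oscillators. Hence the theorem does not give synchronization from almost all states for any fixed ensemble. The corresponding question is also left open in [5].

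We answer this question for the model of [12]. Theorem 3.1 gives a condition on $\epsilon,\tau,n$ which, for generic parameters and explicitly bounded differences, is necessary and sufficient for synchronization from almost all states. The pulse need not be small. The restriction to generic parameters cannot be removed (Remark 3.2). Theorem 3.2 treats densely spread initial states, for every sufficiently small perturbation, with a time bound independent of $n$. It also turns out that the bound on the delay in [12] is not sufficient for synchronization, however small $\epsilon$ is.

The obstruction is a chain of groups, each fired by the pulse of the preceding one. Such firings can collapse an open set of states to one orbit, a mechanism known from [8, 9], so the volume argument of [2] is not available. We first classify all motions by a contraction in backward time, which is related to the expansion in [2] and to the contraction of firing maps in [13]. The regimes that are neither synchrony nor a single chain are then excluded, for generic parameters, by classical facts on real radicals.

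## 2. Two identical oscillators

Let $S,\gamma,\tau>0$, $0<\epsilon<1$ and $\kappa=S/\gamma>1$. Between events the potentials satisfy $x_i'=S-\gamma x_i$. When one of them reaches $1$, it fires and is reset to $0$. The other fires with it if its value is at least $1-\epsilon$. Otherwise it is raised by $\epsilon$ after the time $\tau$. A pulse that carries an oscillator to or beyond the threshold makes it fire at once. This usual convention is not spelled out in [12].

Put
$$b=\kappa-1,\qquad q=e^{-\gamma\tau},\qquad h=(1-q)(b+\epsilon).$$
Throughout the paper we assume
$$h<\epsilon. \tag{1}$$
This is the condition $(\kappa-1)/(\kappa-1+\epsilon)<e^{-\gamma\tau}$ of [12].

An oscillator which is left at the value $v$ by a firing has, on arrival of the pulse, the value
$$f(v)=\kappa-q(\kappa-v)+\epsilon .$$
Note that $f(1-\epsilon)=1+h$, and $f(v)>v+\epsilon$ for $v<\kappa$. Set $y_1=\kappa(1-q)$ and $y_{m+1}=f(y_m)$. Then
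$$y_m=\kappa(1-q^m)+E_m,\qquad E_m=\epsilon\,\frac{1-q^{m-1}}{1-q}.$$
For $m\ge2$ define
$$H_m=\begin{cases}E_m\dfrac{1-y_m}{\kappa-y_m},& y_m<1,\\[2mm] y_m-1,& y_m\ge1.\end{cases} \tag{2}$$
As we shall see, $H_m$ is the amount by which the last group of a chain of $m$ groups overshoots the threshold.

Suppose that one oscillator fires and the other has the value $v<1-\epsilon$. At the next firing the first has the value
$$L(v)=\begin{cases}\kappa-\dfrac{b(\kappa-y_1)}{\kappa-f(v)}=\kappa\,\dfrac{1-v-\epsilon/q}{\kappa-v-\epsilon/q},& f(v)<1,\\[2mm] y_1,& f(v)\ge1.\end{cases} \tag{3}$$
The first line is the prototype map of [12], where it is continued down to zero. But the second oscillator cannot fire before the pulse arrives, so the map has a plateau at the level $y_1$.

**Theorem 2.1.** *If $y_2<1$ and $H_2<h$, then no motion with $f^{-1}(1)\le v<1-\epsilon$ synchronizes.*

**Proof.** On this interval $L=y_1$. By (3), $f(L(y_1))=1+H_2\in(1,1+h)$. Hence $L(y_1)$ lies in the same interval, and the orbit is a cycle of length two. $\square$

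Let $\gamma\tau=\beta\epsilon$ and $\epsilon\to0$. Then $h/\epsilon\to\beta b$ and $H_2/\epsilon\to1/\kappa$. For $1/(\kappa b)<\beta<1/b$ and small $\epsilon$, the inequalities assumed in [12] hold, and yet an interval of states does not synchronize.

## 3. The ensemble of non-identical oscillators

Consider, as in [12], the equations
$$x_i'=S+\mu_i-(\gamma+\zeta_i)x_i,\qquad i=1,\dots,n,\quad n\ge2,$$
with thresholds $\theta_i=1+\xi_i$. Initially $0\le x_i(0)<\theta_i$, and no pulse is in transit. The symbol $x_i(t)$ denotes the value after a pulse arriving at $t$ and before a reset at $t$.

We call $t$ a *firing moment* if $x_j(t)\ge\theta_j$ for some $j$, and we call any such $j$ an *initiator*. At this moment all oscillators with $x_i(t)\ge1-\epsilon$ fire and are reset to $0$. Each of the others is raised by $\epsilon+\epsilon_i$ at $t+\tau$, regardless of how many have fired. A motion *synchronizes* if, from some time on, all oscillators fire at every firing moment.

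The size of the perturbation is
$$\delta=\max_i\max\Big\{\frac{|\mu_i|+\theta_i|\zeta_i|}{S},\ |\xi_i|,\ \frac{|\epsilon_i|}{\epsilon}\Big\}.$$
Put
$$H=\min_{2\le m\le n}H_m,\qquad \Lambda=\min\{1,|y_2-1|,\dots,|y_n-1|\}.$$
The sequence $y_m$ increases, and $y_m>1$ for $m\ge1+1/\epsilon$. So $H$ and $\Lambda$ do not depend on $n$ once $n\ge1+1/\epsilon$.

In all the lemmas we assume (1) and
$$\Lambda>0,\qquad \delta\le\frac{b}{9\kappa^2}\min\{\epsilon-h,\ \epsilon\Lambda\}. \tag{4}$$
In particular, $36\delta\le\min\{\epsilon-h,\Lambda\}$ and $9\kappa^2\delta\le b$. Below the threshold,
$$x_i'\ge\gamma\big(b-\delta(\kappa+1)\big)\ge 7\gamma b/9.$$
Hence every oscillator fires in each time interval of length $2/(\gamma b)$, and the numbers
$$\gamma_i=\gamma+\zeta_i,\qquad \kappa_i=(S+\mu_i)/\gamma_i,\qquad b_i=\kappa_i-\theta_i$$
are positive.

Let $t_1<t_2<\cdots$ be the firing moments. Just after a firing all potentials are below $1-\epsilon$. If no earlier pulse is in transit, then until the new pulse arrives they stay below
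$$1-\epsilon+h+\delta\kappa(1-q)<1-\delta,$$
because (1) gives $\kappa(1-q)<1$. By induction, $t_k\ge t_{k-1}+\tau$ for all $k\ge2$. We call $t_k$ *triggered* if equality holds. All other firing moments, including $t_1$, are *spontaneous*. At a spontaneous moment no potential exceeds its threshold.

Put $w_k=e^{\gamma t_k}$. Let $X_j(t)$ be the potential of an unperturbed oscillator that is reset at $t_j$, receives the pulses of all later firings, and has no threshold:
$$\kappa-X_j(t)=e^{-\gamma t}\Big(\kappa w_j-\frac{\epsilon}{q}\sum_{l>j,\ t_l+\tau\le t}w_l\Big). \tag{5}$$
Clearly $X_{j'}\ge X_j$ for $j'\le j$.

The oscillators whose last firing was at $t_j$ form the *cluster* with label $j$, and $X=X_j$ is their *reference potential*. For an oscillator that has not yet fired, the reference potential is defined in the same way, starting from $x_i(t_1)$ and including the first pulse.

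Write the equation as $x_i'=(S+\mu_i-\zeta_ix_i)-\gamma x_i$. Variation of constants gives $|x_i-X|\le\delta X$ up to and including the next firing of $x_i$. Consequently,
$$x_i\ge\theta_i\ \Rightarrow\ X\ge1-2\delta,\qquad\qquad x_i\le\theta_i\ \Rightarrow\ X\le1+3\delta, \tag{6}$$
$$x_i\ge1-\epsilon\ \Rightarrow\ X\ge1-\epsilon-\delta,\qquad x_i<1-\epsilon\ \Rightarrow\ X<1-\epsilon+\delta. \tag{7}$$
Since $1+3\delta<\kappa$, the function $X_j$ increases as long as cluster $j$ is non-empty.

**Lemma 3.1.** *After every oscillator has fired, the number of clusters does not increase. Let $m$ be its final value. For large $k$, the clusters just before $t_k$ have labels $k-m,\dots,k-1$, and cluster $k-m$ contains all initiators of $t_k$ and fires entirely.*

**Proof.** If an initiator belongs to cluster $j$, then $X_{j'}\ge1-2\delta\ge1-\epsilon+\delta$ for all $j'\le j$. By (7), all these clusters fire entirely. So each firing creates one cluster and removes at least the oldest one. Once the number is constant, only the oldest is removed. $\square$

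The motion synchronizes exactly when $m=1$. Note that a firing may take away a part of a younger cluster, so oscillators that have fired together may separate later.

**Lemma 3.2.** *Every motion is periodic after a finite time. If $m\ge2$, then for large $k$ the moments $t_k$ and $t_{k+m}$ are both triggered or both spontaneous.*

When $m\ge2$, we denote by $p$ the number of spontaneous moments among $m$ consecutive late ones.

**Proof.** The case $m=1$ is obvious. Let $m\ge2$ and let $k$ be large.

*Step 1: the types of the moments.* Put
$$d_k=qw_k-w_{k-1}\ge0,\qquad Y_k=X_{k-m}(t_k),\qquad U_k=X_{k-m}(t_{k-1}+\tau).$$
Then $d_k=0$ exactly when $t_k$ is triggered. By Lemma 3.1 and (6), $Y_k\ge1-2\delta$. Formula (5) gives
$$w_{k-1}(\kappa-U_k)=q\kappa w_{k-m}-\epsilon\sum_{l=k-m+1}^{k-1}w_l, \tag{8}$$
$$w_{k-1}(\kappa-Y_{k-1})=\kappa w_{k-m-1}-\frac\epsilon q\sum_{l=k-m+1}^{k-1}w_{l-1}.$$
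Subtracting, we obtain
$$\kappa\,\frac{d_{k-m}}{w_{k-1}}=\frac\epsilon q\,\sigma+Y_{k-1}-U_k,\qquad \sigma=\frac1{w_{k-1}}\sum_{l=k-m+1}^{k-1}d_l. \tag{9}$$

We also have
$$y_m\le U_k\le y_m+\kappa\sigma. \tag{10}$$
Indeed, $X_{k-m}$ equals $y_1$ at $t_{k-m}+\tau$. It then undergoes the map $f$ exactly $m-1$ times and increases in between, which gives the left inequality. The right one follows from (8), since $w_l\le q^{k-1-l}w_{k-1}$ and $w_{k-m}\ge(q^{m-1}-\sigma)w_{k-1}$.

Suppose that $t_k$ is spontaneous. Then $y_m\le U_k\le Y_k\le1+3\delta$, and so $y_m\le1-\Lambda$. By (9), (10) and (4),
$$\kappa\,\frac{d_{k-m}}{w_{k-1}}\ \ge\ \frac\epsilon\kappa(U_k-y_m)+1-2\delta-U_k\ \ge\ \frac{\epsilon\Lambda}{\kappa}-5\delta\ >\ \frac{4\kappa\delta}{b}.$$
For the middle inequality we used that the preceding expression decreases in $U_k$.

Thus $t_{k-m}$ is spontaneous as well. It follows that the type is eventually constant in each residue class modulo $m$. Applying the same estimate to $k+m$, we get
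$$d_k/w_k>4\delta/b\quad\text{for every late spontaneous } t_k. \tag{11}$$

If $p=0$, the firings eventually occur at intervals $\tau$. Each oscillator then receives the same input after each of its resets, so it is periodic, with a period that is a multiple of $\tau$. From now on let $p\ge1$.

*Step 2: the clusters stop exchanging members.* Let $t_k$ be a late spontaneous moment. Suppose that an oscillator fires at $t_j$ and next at $t_l$, where $k-m\le j<l\le k-1$. Then
$$X_{k-m}(t_{k-1})\ge X_{k-m}(t_l)\ge X_j(t_l)\ge1-\epsilon-\delta,$$
and so $U_k\ge1-\delta$. Therefore
$$\frac{d_k}{qw_k}=1-\frac{\kappa-Y_k}{\kappa-U_k}\le1-\frac{b-3\delta}{b+\delta}\le\frac{4\delta}b,$$
contrary to (11).

So every oscillator fires exactly once in the block $t_{k-m},\dots,t_{k-1}$, and likewise in each following block. By Lemma 3.1, its consecutive firings are at most $m$ indices apart. Hence its position in the block cannot increase, and is eventually constant.

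*Step 3: the moments are periodic.* Let $T_1<T_2<\cdots$ be the late spontaneous moments. Let $G_a$ be the set of oscillators that fire at $T_a$, and let $\ell_a$ be the number of firing moments in $[T_a,T_{a+1})$. Both are $p$-periodic in $a$, and $G_1,\dots,G_p$ are disjoint. Put
$$C_{i,a}=(\epsilon+\epsilon_i)\sum_{\nu=1}^{\ell_a}e^{\nu\gamma_i\tau},$$
and, for $i\in G_a$, put $A_i=\kappa_i+(\epsilon+\epsilon_i)e^{\gamma_i\tau}-C_{i,a}$. The inequality $x_i(T_{a+p})\le\theta_i$ then reads
$$A_ie^{\gamma_iT_a}\ \ge\ b_ie^{\gamma_iT_{a+p}}+\sum_{l=1}^{p-1}C_{i,a+l}\,e^{\gamma_iT_{a+l}},\qquad i\in G_a, \tag{12}$$
with equality for the initiators. In particular $A_i>0$, and
$$T_a=\max_{i\in G_a}g_i(T_{a+1},\dots,T_{a+p}),$$
where $g_i$ is obtained by solving the equality in (12) for $T_a$.

The partial derivatives of $g_i$ are positive and sum to one. The differences $T_{a+1}-T_a$ are bounded, and on the convex set of arguments with this bound the derivatives are at least some $c>0$.

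Let $P_a=T_{a+p}-T_a$. A difference of two maxima lies between the least and the greatest of the corresponding differences of the $g_i$. By the mean value theorem, $P_a$ is therefore a convex combination of $P_{a+1},\dots,P_{a+p}$ with weights at least $c$.

For $p=1$ this says that $P_a$ is constant. For $p\ge2$, let $I$ be the interval spanned by $P_{a+1},\dots,P_{a+p}$. Each of $P_a,\dots,P_{a-p+1}$ contains $P_{a+1}$ with weight at least $c$, and so lies in $cP_{a+1}+(1-c)I$. Thus the oscillation over a window of $p$ terms is at most $1-c$ times that over the next window. Since $P_a$ is bounded, all these oscillations vanish, and $P_a$ is constant. $\square$

We next examine the regimes with $p\le1$. Suppose that $y_m<1$ and that $t_j,\dots,t_{j+m-1}$ follow each other at intervals $\tau$. Put $Y=X_j(t_{j+m})$ and $\lambda=(\kappa-Y)/(\kappa-y_m)$. Then $\kappa-X_{j+l}(t_{j+m})=\lambda(\kappa-y_{m-l})$. Since $\kappa-f^l(v)=q^l(\kappa-v)-E_{l+1}$, we find
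$$f^l\big(X_{j+l}(t_{j+m})\big)=V_l(Y):=Y+E_{l+1}\frac{Y-y_m}{\kappa-y_m},\qquad 1\le l\le m-1. \tag{13}$$
The affine function $V_{m-1}$ has slope in $(0,\kappa/b]$, and $V_{m-1}(1)=1+H_m$.

**Lemma 3.3.** *If a motion has $m\ge2$ and $p\le1$, then $H_m<h+3\kappa\delta/b$.*

**Proof.** For large $k$, some member of cluster $k-m$ does not fire at $t_{k-1}$. By (7),
$$U_k<f(1-\epsilon+\delta)\le1+h+\delta.$$
If $p=0$, then $y_m=U_k=Y_k\ge1-2\delta$. Hence $y_m>1$ and $H_m<h+\delta$.

If $p=1$, take a late spontaneous moment $t_k$. We saw in Step 1 that $y_m<1$. By (13),
$$U_{k+m-1}=V_{m-1}(Y_k)\ge1+H_m-2\kappa\delta/b,$$
and the assertion follows. $\square$

**Lemma 3.4.** *Let $2\le m\le n$.*

*(i) Suppose that $\eta>0$ and $1+3\delta+\eta<y_m<1+h-\delta-\eta$. If each of $y_1,\dots,y_{m-1}$ is within $\eta$ of some $x_i(t_1)$, then the motion does not synchronize.*

*(ii) If $y_m<1$ and $H_m<h-4\kappa\delta/b$, then a non-empty open set of initial states does not synchronize.*

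**Proof.** (i) We have $y_{m-1}+\eta<1-\epsilon-\delta$ and $y_m-\eta>1+3\delta$. Apply (6) and (7), as long as the firings are $\tau$ apart. The oscillator that is near $y_l$ at $t_1$ does not fire at $t_1,\dots,t_{m-l}$, and the next pulse carries it over its threshold. Likewise, an oscillator that fires at $t_k$ misses $t_{k+1},\dots,t_{k+m-1}$ and is then carried over its threshold. By induction, all moments after $t_1$ are triggered, and no oscillator fires at two consecutive ones.

(ii) Split the ensemble into non-empty groups $\Gamma_0,\dots,\Gamma_{m-1}$. Call a firing moment $t_j$ *regular* if $\Gamma_0$ fires and, for $1\le l\le m-1$, the reference potential $X$ of each member of $\Gamma_l$ satisfies
$$1+3\delta<f^l(X)<1+h-\delta. \tag{14}$$
Condition (14) defines a non-empty open subinterval of $(y_{m-l},1-\epsilon-\delta)$. So $t_1$ is regular on a non-empty open set of initial states, with $\Gamma_0$ close to its thresholds.

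Let $t_j$ be regular. By (6), (7) and (14), the group $\Gamma_l$ fires next at $t_{j+l}=t_j+l\tau$. No group fires twice in this round, because $y_{m-1}<1-\epsilon-\Lambda$.

After the last pulse of the round all reference potentials are at most $y_m<1-2\delta$. So $t_{j+m}$ is spontaneous, $1-2\delta\le Y\le1+3\delta$, and $\Gamma_0$ fires. By (4) and the hypothesis,
$$V_l(Y)\ge1-2\delta+\frac{\epsilon(\Lambda-2\delta)}\kappa>1+3\delta,\qquad V_l(Y)\le1+H_m+\frac{3\kappa\delta}b<1+h-\delta.$$
By (13), $t_{j+m}$ is regular, and the rounds repeat for ever. $\square$

It remains to treat the regimes with $p\ge2$. Every firing moment is given by one of the formulas
$$t_k=t_{k-1}+\tau,\qquad\quad b_ie^{\gamma_it_k}=\kappa_ie^{\gamma_it_j}-(\epsilon+\epsilon_i)\sum_{j<l<k}e^{\gamma_i(t_l+\tau)}. \tag{15}$$
In the second formula $i$ is an initiator and $t_j$ is its previous firing moment. If there is none, we take $j=0$ and replace the first term on the right by $\kappa_i-x_i(0)$.

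By Lemma 3.2 a periodic regime is reached exactly, after finitely many applications of (15). We show that finitely many such operations cannot solve the equations of a regime with $p\ge2$ on an open set of parameters.

**Lemma 3.5.** *Fix $\epsilon_1,\dots,\epsilon_n$. The points $(\mu,\zeta,\xi,x(0))\in\mathbb R^{4n}$ that satisfy (4) and whose motion has $p\ge2$ form a set of measure zero.*

**Proof.** *Step 1: reduction to an identity.* Use $(\kappa_i,b_i,\gamma_i,x_i(0))$ as coordinates. Take a motion with $p\ge2$, and start the sequence $T_a$ inside the periodic regime. Number the oscillators so that oscillator $a\in G_a$ initiates $T_{a+p}$, for $1\le a\le p$. Put $D_a=T_{a+1}-T_a$, with indices taken modulo $p$. Equality in (12) gives
$$b_a=A_ae^{-\gamma_a(D_1+\dots+D_p)}-\sum_{l=1}^{p-1}C_{a,a+l}\,e^{-\gamma_a(D_{a+l}+\dots+D_{a+p-1})},\qquad 1\le a\le p. \tag{16}$$

Record $p$, the numbers $\ell_a$, the numbering of the oscillators, the indices of $T_1,\dots,T_{p+1}$ among the $t_k$, and the formulas (15) used up to $T_{p+1}$. There are countably many such records. Each defines the $t_k$, and hence $D_1,\dots,D_p$, as real-analytic functions on an open subset of $\mathbb R^{4n}$.

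The zero set of a non-zero analytic function on a connected open set is null. So it suffices to show that (16) cannot hold identically on a ball. Suppose that it does.

*Step 2: odd radicals.* The ball contains a point with $\gamma_i=N_i/N$, where $N$ and the $N_i$ are positive integers and all $N_i$ are odd. At this point freeze all coordinates except $\kappa_a,b_a$, $1\le a\le p$. Then the $C_{a,a+l}$ are positive constants and the $A_a-\kappa_a$ are constants. So $(A_a,b_a)_{a\le p}$ are coordinates on a ball in $\mathbb R^{2p}$.

Let $\mathcal E$ be the field of quotients of real-analytic functions on this ball. In $\mathcal E$, the element $-1$ is not a square. Put
$$\mathcal K=\mathbb R(A_1,\dots,A_p,b_1,\dots,b_p)\subset\mathcal E,\qquad v_k=e^{t_k/N}.$$
By (15), an odd power of $v_k$ lies in $\mathcal K(v_1,\dots,v_{k-1})$. Let $\mathcal L$ be the field generated over $\mathcal K$ by the finitely many $v_k$. It contains $r_a=e^{-D_a/N}$.

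Introduce the polynomials
$$\rho(u)=u_1\cdots u_p,\qquad F_a(u)=\sum_{l=1}^{p-1}C_{a,a+l}(u_{a+l}\cdots u_{a+p-1})^{N_a}.$$
Then (16) becomes
$$b_a=A_a\rho(r)^{N_a}-F_a(r). \tag{17}$$
Hence $\mathcal K\subset\mathcal M:=\mathbb R(A,r)\subset\mathcal L$. Since $\mathcal K$ has transcendence degree $2p$ over $\mathbb R$, the $2p$ elements $A_a,r_a$ are algebraically independent.

*Step 3: two real embeddings.* Take two sets of indeterminates $u,u'$ and put
$$\alpha_a=\frac{F_a(u)-F_a(u')}{\rho(u)^{N_a}-\rho(u')^{N_a}}.$$
At $u=0$, in the variables $s_a=1/u_a'$, we have
$$\alpha_a=\sum_{l=1}^{p-1}C_{a,a+l}(s_a\cdots s_{a+l-1})^{N_a}.$$
The sum is non-empty because $p\ge2$. The lowest-order term of $\det(\partial\alpha/\partial s)$ is $\prod_aN_aC_{a,a+1}s_a^{N_a-1}\ne0$. So the elements $(\alpha,u)$ are algebraically independent. By symmetry, so are $(\alpha,u')$.

Order the field $\mathbb R(u,u')$ and let $\mathcal R$ be its real closure. In $\mathcal R$ every polynomial of odd degree has a root, and roots of odd order are unique [14, Ch. XI]. Define embeddings of $\mathcal M$ in $\mathcal R$ over $\mathbb R$ by
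$$\varphi:(A,r)\mapsto(\alpha,u),\qquad \varphi':(A,r)\mapsto(\alpha,u').$$
They are different. By (17) and the definition of $\alpha$, they agree on $\mathcal K$.

Both embeddings extend to $\mathcal L$. To see this, adjoin the $v_k$ to $\mathcal M$ one at a time. The minimal polynomial of $v_k$ divides $Z^d-v_k^d$ for some odd $d$. Over $\mathcal E$, the latter is the product of $Z-v_k$ and the irreducible quadratics $Z^2-2\cos(2\pi j/d)v_kZ+v_k^2$, $1\le j\le(d-1)/2$. The minimal polynomial contains the linear factor, so its degree is odd. Its image therefore has a root in $\mathcal R$, which gives the extension.

The two extensions agree on $\mathcal K$. By uniqueness of odd roots they agree on $v_1$, then on $v_2$, and so on. Thus they agree on $\mathcal L\supset\mathcal M$, a contradiction. $\square$

Identical oscillators form a null set of perturbations, so they need a separate argument. Call $\epsilon$ *generic* if it is transcendental over $\mathcal F=\mathbb Q(\kappa,q)$. For given $S,\gamma,\tau$, this excludes countably many values.

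If $\epsilon$ is generic, then $\Lambda>0$ and $H\ne h$ for all $n$. Indeed, $y_m=1$ and $y_m-1=h$ are non-trivial linear equations in $\epsilon$, and the polynomial equation $E_m(1-y_m)=h(\kappa-y_m)$ fails at $\epsilon=0$.

**Lemma 3.6.** *Let $\delta=0$ and let $\epsilon$ be generic. In a periodic regime with $p\ge2$, the numbers $e^{\gamma(T_{a+1}-T_a)}$ do not belong to $\mathcal F(\epsilon)$. The initial states that lead to such regimes lie in countably many hyperplanes.*

**Proof.** Put $W_a=e^{\gamma T_a}$, $R=W_{a+p}/W_a>1$, $c_a=\sum_{\nu=1}^{\ell_a}q^{-\nu}$ and $B=\kappa+\epsilon/q-bR$. Equality in (12) reads
$$BW_a=\epsilon\sum_{l=0}^{p-1}c_{a+l}W_{a+l},$$
so $B>0$. Subtracting two consecutive equations gives $W_{a+1}/W_a=1+sc_a$, where $s=\epsilon(R-1)/B>0$.

Let $\Pi(z)=\prod_{a=1}^p(1+zc_a)=1+zQ(z)$. Then $R=\Pi(s)$ and $B=\epsilon Q(s)$. Hence
$$\epsilon=\phi(s),\qquad \phi(z)=\frac{\kappa-b\,\Pi(z)}{Q(z)-1/q}.$$
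A common root of the numerator and the denominator would satisfy $1+z/q=\kappa/b$, and so would be positive. But $Q(z)\ge p/q>1/q$ for $z\ge0$. Therefore $\phi$ has degree $p$.

If $s=\psi(\epsilon)$ for a rational function $\psi$ over $\mathcal F$, then $\phi\circ\psi$ is the identity. This is impossible, since degrees multiply. So $1+sc_a\notin\mathcal F(\epsilon)$.

The number $1+sc_a$ is algebraic over $\mathcal F(\epsilon)$, so it has countably many possible values. By (15), each $W_a$ is one of countably many non-zero affine functions of $x(0)$ with coefficients in $\mathcal F(\epsilon)$. The equation $W_{a+1}=(1+sc_a)W_a$ is therefore a non-trivial affine equation for $x(0)$. $\square$

We can now prove the main result.

**Theorem 3.1.** *Assume (1). Let $n\ge2$, $\Lambda>0$ and $H\ne h$. Consider the perturbations with*
$$\delta\le\delta_n:=\frac{\kappa-1}{9\kappa^2}\,\min\{\epsilon-h,\ \epsilon\Lambda,\ |H-h|\}.$$
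*The number $\delta_n$ is the same for all $n\ge1+1/\epsilon$, and the following statements hold.*

*(a) For every such perturbation, every motion is periodic after a finite time.*

*(b) Let $H>h$. For every admissible choice of the $\epsilon_i$ and almost every admissible $(\mu,\zeta,\xi)$, almost every initial state synchronizes. If the oscillators are identical and $\epsilon$ is generic, then all initial states outside countably many hyperplanes synchronize.*

*(c) Let $H<h$. For every such perturbation, a non-empty open set of initial states never synchronizes.*

**Proof.** Part (a) is Lemma 3.2. For the rest, note that $4\kappa\delta/b<|H-h|$.

If $H>h$, then by Lemma 3.3 a motion that does not synchronize has $p\ge2$. Part (b) follows from Lemma 3.5 with Fubini's theorem, and from Lemma 3.6.

If $H<h$, take $m$ with $H_m=H$. When $y_m<1$, apply Lemma 3.4(ii). When $y_m>1$, we have $1+3\delta<y_m<1+h-\delta$. Apply Lemma 3.4(i) to the states with one oscillator close to its threshold and $m-1$ others close to $y_1,\dots,y_{m-1}$. $\square$

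For large ensembles one can admit every small perturbation and also bound the time. Call an initial state *$\eta$-dense* if every subinterval of $[0,1-\eta]$ of length $\eta$ contains some $x_i(0)$.

**Theorem 3.2.** *Assume (1).*

*(a) Let $\epsilon$ be generic and $H_m>h$ for all $m\ge2$. There are $\eta>0$ and $T_*$ such that, for every $n$ and every perturbation with $\delta\le\eta$, every $\eta$-dense state is synchronized by the time $T_*$.*

*(b) Let $1<y_m<1+h$ for some $m\ge2$. There is $\eta>0$ such that, for every $n$ and every perturbation with $\delta\le\eta$, no $\eta$-dense state synchronizes.*

*The constants depend only on $S,\gamma,\epsilon,\tau$. If the $x_i(0)$ are independent and uniform in $[0,\theta_i)$, then the state is $\eta$-dense with probability at least $1-(2/\eta)e^{-n\eta/4}$.*

**Proof.** For small $\eta$, condition (4) holds for all $n$. Some oscillator starts within $3\eta$ of its threshold. Hence $t_1=O(\eta)$, and every point of $[0,1]$ is within $O(\eta)$ of some $x_i(t_1)$, uniformly in $n$. Part (b) now follows from Lemma 3.4(i).

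For (a), let $J\ge1$ be the least integer with $f^J(0)\ge1-\epsilon$. The inequality is strict, since $\epsilon$ is generic. For $0\le j<J$, choose $z_j\in(0,1-\epsilon)$ with $f^j(z_j)<1-\epsilon$ and $f^{j+1}(z_j)>1$. This is possible because $f(1-\epsilon)>1$.

If $\eta$ is small, an oscillator starting near $z_j$ makes $t_{j+2}$ triggered, by (6) and (7). Thus $t_2,\dots,t_{J+1}$ are triggered. Moreover, every oscillator has fired by the moment $t_{J+1}$, since $f^J(0)>1-\epsilon+\delta$.

The same two properties hold for the *model motion* of $J+1$ identical oscillators that have the values $1,z_0,\dots,z_{J-1}$ at $\bar t_1=0$. We mark its data by bars. By (15), its numbers $\bar w_k$ are obtained from $\bar w_1=1$ by the rules
$$\bar w_k=\bar w_{k-1}/q\qquad\text{or}\qquad b\bar w_k=\kappa\bar w_j-\frac\epsilon q\sum_{j<l<k}\bar w_l,\quad j\ge1. \tag{18}$$
So they are polynomials in $\epsilon$ over $\mathcal F$. Lemma 3.6 excludes $p\ge2$, and Lemma 3.3 excludes $p\le1$. Hence the model motion has a single cluster after some moment $\bar t_{k_*}$, with $k_*\ge J+1$.

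Next, $\bar X_j(\bar t_k)\ne1-\epsilon$ for all $j<k$. Otherwise (5) would give
$$\kappa\bar w_j-\frac\epsilon q\sum_{j<l<k}\bar w_l=(b+\epsilon)\bar w_k,$$
and this would be an identity of polynomials in $\epsilon$. At $\epsilon=-b$, the rules (18) make all these polynomials $\bar w_l$ positive. The left side is then positive and the right side is zero, which is impossible.

Now take any sequence of ensembles and states as in (a), with $\eta\to0$ and arbitrary $n$. We claim that, for each $k\le k_*$, we have $t_k\to\bar t_k$, and the labels of the clusters after $t_k$ are eventually those of the model motion. We argue by induction on $k$.

For $k\le J+1$ the convergence is already known. For larger $k$, let $j$ be the oldest label after $t_{k-1}$. By (6), $t_k$ lies between the first times $t\ge t_{k-1}+\tau$ at which $X_j$, continued without further pulses, is at least $1-2\delta$ and at least $1+3\delta$. Both times tend to $\bar t_k$.

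It follows that $X_j(t_k)\to\bar X_j(\bar t_k)\ne1-\epsilon$ for every $j<k$. By (7), each cluster eventually fires entirely or not at all at $t_k$, as it does in the model motion. This proves the claim.

So, far enough along the sequence, there is one cluster after $t_{k_*}\le\bar t_{k_*}+1$, and by Lemma 3.1 it persists. Since the sequence was arbitrary, (a) holds with $T_*=\bar t_{k_*}+1$.

Finally, a state is $\eta$-dense if it meets every interval $[j\eta/2,(j+1)\eta/2]$ contained in $[0,1-\eta]$. There are at most $2/\eta$ such intervals, and each is missed with probability at most $(1-\eta/4)^n$. $\square$

**Remark 3.1.** Fix $n$, let $\gamma\tau=\beta\epsilon$, and let $\epsilon\to0$. Then $H/\epsilon\to1/\kappa$ and $\Lambda\to1$. So the critical delay is given by
$$\gamma\tau\sim\frac{\epsilon}{\kappa(\kappa-1)},$$
which is $\kappa$ times smaller than (1) allows.

For $\beta<1/(\kappa b)$ the bound $\delta_n$ is of order $\epsilon$, and this order cannot be improved. Indeed, let $\mu_2=-2\epsilon S$ be the only perturbation. After a common firing $x_2=(1-2\epsilon)x_1$, so the second oscillator misses the next one.

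If instead $\epsilon$ is fixed and $1/\epsilon$ is not an integer, then for all sufficiently small $\tau$ we have $H>h$ for every $n$. This is because $y_m\to(m-1)\epsilon$ and $h\to0$ as $\tau\to0$.

**Remark 3.2.** In Theorem 3.1(b), "almost every perturbation" cannot be replaced by "every perturbation". Take three identical oscillators with $\kappa=2$, $1/4\le\epsilon\le2/5$ and $\tau$ small. Then $H>h$.

As in the proof of Lemma 3.4(ii), on an open set of states the three oscillators fire one after another at intervals $\tau$. The state at $t_4$ is then independent of the initial state. As $\tau\to0$, it tends, uniformly in $\epsilon$, to
$$\Big(1,\ \ 1-\frac{\epsilon}{2-2\epsilon},\ \ \frac{1-2\epsilon}{1-\epsilon}\Big).$$
The first two oscillators merge. The third is left at some value $v$ with $f(v)<1$, and the further motion is governed by (3).

The difference $L(v)-v$ tends to $2/13-2/3<0$ at $\epsilon=1/4$, and to $8/19-1/3>0$ at $\epsilon=2/5$. So for each small $\tau$ there is an $\epsilon$ for which an open set of states lands exactly on the fixed point of $L$. This resembles the unstable attractors of [8, 9].

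## 4. The numerical example

The criterion is easy to check. The number $E_m$ is a fixed multiple of $y_m-y_1$, and the function $(y-y_1)(1-y)/(\kappa-y)$ is concave for $y<\kappa$. So the minimum $H$ is attained at $m=2$, at the last $m\le n$ with $y_m<1$, or at the next index.

Take the values $S=4.1$, $\gamma=3.2$, $\tau=0.002$, $\epsilon=0.06$ of the simulation in [12]. Then
$$h\approx0.0022,\quad y_{16}\approx0.9856,\quad H_2\approx0.0460,\quad H_{16}\approx0.0419,\quad H_{17}\approx0.0475.$$
Thus $H>h$ for every $n$, and Theorem 3.1(b) applies with $\delta_n\ge1.6\cdot10^{-5}$. This radius is smaller than the deviations used in that simulation.

Now increase the pulse to $\epsilon=0.0611$. Then $y_{16}\approx1.0014$ and $h\approx0.0022$. We still have $H>h$ for $n\le15$, but $H<h$ for $n\ge16$. By Theorem 3.2(b), for small perturbations the probability of synchronization tends to zero exponentially as $n$ grows. A pulse that is stronger by less than two percent destroys the synchrony of a large ensemble.

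## 5. Conclusion

For the delayed pacemaker model of [12], under condition (1) and within the explicit radius $\delta_n$, every motion ends in a periodic regime. A regime other than synchrony is either a single chain of triggered groups or a cycle with several spontaneous firings. The former exists exactly when $H<h$. For almost every perturbation, the latter are reached from a null set of states only. In this generic sense, Peskin's conjecture for not quite identical oscillators holds in the model if $H>h$ and fails if $H<h$.

Delays beyond (1), where several pulses can be in transit at once, are not covered here. The best radius $\delta_n$ and an explicit value of $T_*$ also remain to be found.
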